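# Tight Converse Bounds for Weak Private Information Retrieval with Many Files under Mutual Information Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In weak private information retrieval (WPIR), a client retrieves one of $M$ files from $N$ replicated, non-colluding servers and accepts some leakage of the file index in return for a higher rate. Anand et al. recently found the best trade-off within the class of Sun-Jafar-type schemes, and left open the converse for arbitrary schemes. We determine the exact minimum mutual information leakage over all schemes, for every fixed $N\ge2$, all sufficiently large $M$, and every rate in $[1-1/N+N^{-M/2},\,1]$. The only nontrivial rates left out lie in a window of width less than $N^{-M/2}$. The converse assumes nothing about linearity, file size or answer lengths. The trade-off is given by a scalar recursion, and is attained by requesting sums of few files in full and sums of many files in pieces. For two servers whose answers are never longer than a file, the same formula is exact for all $M$ and all rates. At each fixed rate in $(1-1/N,1)$, the best Sun-Jafar-type scheme exceeds the minimum leakage by $\Theta(M^{1-N})$ as $M\to\infty$.

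## I. Introduction

A *private information retrieval* (PIR) scheme lets a client download one of $M$ files from $N$ servers while hiding the index of that file from each server. Its rate is the file size divided by the expected download. For replicated, non-colluding servers, Sun and Jafar [1] showed that the largest possible rate is $(1-1/N)/(1-N^{-M})$. Tian, Sun and Chen [2] attained this rate with files of $N-1$ symbols. We call their construction the TSC scheme.

Weak PIR (WPIR) exceeds this rate by allowing a controlled leakage. It has been studied under mutual information leakage ($\mathsf{MIL}$) [3], maximal leakage [3], [5] and differential privacy [10]. The single-server trade-off is known [4]. For several servers, the best published $\mathsf{MIL}$ trade-off is that of Qian, Zhou, Tian and Liu [6], who combine a reweighted TSC scheme with direct download from one server (see also [7]). The converse of Lin et al. [3] restricts the query and answer alphabets. Under $\mathsf{MIL}$, it was shown to be tight only for $M=N=2$ with a single leaking server.

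Anand, Seshadri, Krishnan and Kurri [8] built WPIR schemes by running the Sun-Jafar scheme on the desired file together with a random number $M'$ of undesired files. In [9] they found the optimal distribution of $M'$ for replicated, non-colluding servers. That result compares schemes within one class, and [9] ends by asking for tight converses over all schemes.

We give such a converse under $\mathsf{MIL}$ for a fixed number of replicated servers storing many files. The contributions and organization are as follows.

- Section II gives the model and recalls the known trade-offs. Section III states the results and gives an example.
- Section IV proves Theorem 1, an achievable trade-off for all $N,M\ge2$.
- Section V introduces the converse method and proves Theorem 3, the exact trade-off for two servers with answers no longer than a file.
- Section VI proves the main result, Theorem 2. For fixed $N$ and large $M$, Theorem 1 is optimal among all schemes at every rate of at least $1-1/N+N^{-M/2}$. Corollary 1 then measures how far the class-wise optimum of [9] is from the true one.

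*Notations:* We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$, $(x)_+=\max(x,0)$ and $T+i=T\cup\{i\}$. Leakage is in nats. Throughout,
$$n=N-1,\qquad s=1/n,\qquad \mu_w=\ln(M/w).$$
For a set function $f$, let $\Delta_if(T)=f(T+i)-f(T)$, and let $|f|$ be its value on the whole ground set. For weights $m$ on sets, let $F_m(T)=\sum_{U\subseteq T}m(U)$. The set function $\mathbf 1_U$ equals $1$ on supersets of $U$ and $0$ elsewhere. The vector $[x,y]_U\in\mathbb R^M$ equals $x$ on $U$ and $-y$ outside $U$.

## II. System Model and Review of Known Trade-offs

Each server stores independent, uniformly distributed files $W_1,\dots,W_M$ of equal size over a finite abelian group. The desired index $\theta$ is uniform on $[M]$. The client draws queries $Q_1,\dots,Q_N$ from finite sets, independently of the files. The answer of server $l$ is a function of $Q_l$ and the files, and its length is determined by $Q_l$, as in [3], [6]. The client must recover $W_\theta$ without error.

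The rate $R$ is the file size divided by the expected download. We call $1/R-1$ the *overhead*. The leakage is
$$\rho=\frac1N\sum_{l=1}^NI(\theta;Q_l).$$

By [8], [9], the least leakage of a Sun-Jafar-type scheme at a rate $R$ above the PIR capacity is
$$\rho_{\mathsf{SJ}}(R)=\frac{\ln M}{N}\left(1-\frac{n(1/R-1)}{1-N^{1-M}}\right).\tag{1}$$
The trade-off of [6] is the convex hull, in the (overhead, leakage) plane, of the optimized TSC curve and the direct download point $(0,\ln M/N)$.

## III. Problem Formulation and Main Results

Let $\rho^*(R)$ be the infimum of $\rho$ over all schemes of rate at least $R$, with any file size.

### A. Main result: the optimal trade-off for many files

For $w\in[M]$ and $y\ge0$, define
$$G_w(y)=\ln\frac{M-(M-w)e^{-y}}{w}.$$
Given $\Lambda>0$ and $V\in[0,s\Lambda]$, put $\kappa=s\Lambda-V$, $u_M=u_{M+1}=0$, and
$$u_w=\min\big\{\,nG_w(\kappa+u_{w+1}),\ G_w(\Lambda-V+u_{w+1})\,\big\},\qquad w=M-1,\dots,1.\tag{2}$$
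As a function of $V$, $u_1$ is continuous, nonincreasing, positive at $0$ and zero at $s\Lambda$. Hence $u_1=V$ has a unique solution $V(\Lambda)\in(0,s\Lambda)$, which is continuous in $\Lambda$. From now on $V=V(\Lambda)$. By Lemma 6(a) in the Appendix, $u_w$ is nonincreasing in $w$ and $u_w\le\mu_w$. Define
$$\hat\rho(R)=\frac1N\sup_{\Lambda>0}\big[V(\Lambda)-\Lambda(1/R-1)\big].\tag{3}$$

**Theorem 1.** *For all $N,M\ge2$ and $R\in(0,1]$, there is a scheme with files of $N-1$ symbols, answers no longer than a file, rate at least $R$ and leakage at most $\hat\rho(R)$.*

**Theorem 2.** *For every $N\ge2$ there is $M_0(N)$ such that, for all $M\ge M_0(N)$,*
$$\rho^*(R)=\hat\rho(R)\qquad\text{whenever}\qquad 1-\tfrac1N+N^{-M/2}\le R\le1.$$

**Theorem 3.** *Let $N=2$, $M\ge2$ and $R\in(0,1]$. Among schemes of rate at least $R$ in which no answer is longer than a file, the minimum leakage is $\hat\rho(R)$.*

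**Corollary 1.** *Fix $N\ge2$ and $R\in(1-1/N,1)$, and let $\xi=N-(N-1)/R$. As $M\to\infty$,*
$$\rho^*(R)=\frac\xi N\Big(\ln M-\frac{2+o(1)}{M^{N-1}}\Big),\qquad \rho_{\mathsf{SJ}}(R)-\rho^*(R)=\frac{(2+o(1))\,\xi}{N M^{N-1}}.$$

The converse treats an arbitrary answer as if it contained sums of files. We pack weighted sets of files under its entropy profile, and choose the packing of largest value. Decodability implies that sets packed at one server, once extended by $\theta$, also fit at another. Maximality then yields the relations that hold by construction in a TSC-type scheme.

**Note.** Rates up to $1-1/N$ need no leakage [1], so Theorem 2 leaves open a window of width less than $N^{-M/2}$. The formula in Theorem 2 has no error term, but the $M_0(N)$ required by our estimates is very large, and we do not compute it.

### B. An example illustrating non-optimality of earlier trade-offs

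**Example 1.** Let $N=3$ and $M=2$. With probability $8/9$, download $W_\theta$ from a random server. Otherwise, download the undesired file from a random server and $W_1+W_2$ from another. The rate is $0.9$. The leakage is $(\ln2-H_b(1/9))/3\approx0.115$, where $H_b$ is the binary entropy. At this rate, [6] gives about $0.140$ and (1) gives about $0.154$. The gain arises because a request for a whole file no longer identifies $\theta$. $\square$

## IV. Proof of Theorem 1: Achievability

We first set up a duality of the kind familiar from rate-distortion theory. For a distribution $p$ on $[M]$, let $D(p)=\sum_ip_i\ln(Mp_i)$. Call $\phi\in\mathbb R^M$ *feasible* if $\sum_ie^{\phi_i}\le M$. By the Gibbs variational principle, this is equivalent to $\langle p,\phi\rangle\le D(p)$ for all $p$. The feasible set is convex and contains $0$. Also, $[x,y]_U$ is feasible exactly when $x\le G_{|U|}(y)$.

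A *tuple* is a value of $(\theta,Q_1,\dots,Q_N)$ of positive probability. The *size* $\ell$ of a query is the entropy of its answer divided by that of a file. The overhead of a tuple is $E=\sum_l\ell_l-1$.

**Lemma 1.** *Suppose each query $q$ is given a feasible vector $\phi(q)$, called its price, and every tuple satisfies*
$$\Lambda E+\sum_l\phi_\theta(q_l)\ge V.\tag{4}$$
*Then $\Lambda(1/R-1)+N\rho\ge V$.*

*Proof.* Taking $p$ to be the posterior of $\theta$ given $q$ shows that $\mathbb E\,\phi_\theta(Q_l)\le I(\theta;Q_l)$. Also $\mathbb E[E]\le1/R-1$. Now average (4). ∎

**The schemes.** Index the symbols of each file by $\mathbb Z_n$. A query on a nonempty set $U$ names an index $j_i$ for each $i\in U$. A *short* query, of size $s$, requests $\sum_{i\in U}W_{i,j_i}$. A *full* query, of size $1$, requests $\sum_{i\in U}W_{i,j_i+j}$ for all $j\in\mathbb Z_n$.

Fix $k\in[0:M-1]$. Queries on $w$ files have size $\ell^{(w)}=1$ if $w\le k$, and $\ell^{(w)}=s$ otherwise. The client draws $M'=w\in[0:M-1]$ with probability $P_w$. It then draws a uniform $w$-subset $U$ of $[M]\setminus\{\theta\}$, uniform indices on $U$, and a uniform ordering of the servers.

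- If $U\neq\emptyset$, one server receives the query on $U$.
- If $\ell^{(w+1)}=1$, one other server receives the full query on $U+\theta$, with $j_\theta$ uniform. Otherwise, $n$ other servers receive the short queries on $U+\theta$, one for each $j_\theta$.
- The remaining servers receive the empty query.

Since $\ell^{(w)}\ge\ell^{(w+1)}$ for $w\ge1$, subtraction recovers $W_\theta$.

**Their performance.** Give the empty query price $0$. Give a query of size $\ell$ on a $w$-set $U$ the price $[\ell u_w,\ \ell\Lambda-V+u_{w+1}]_U$, which is feasible by (2). Every tuple satisfies (4) with equality. So every scheme in this family has $\Lambda(1/R-1)+N\rho\ge V(\Lambda)$ for every $\Lambda$.

We now attain equality for a given $\Lambda$. Put $c=V-u_{w+1}<s\Lambda$. For $w<M$, the second term in (2) is a minimizer exactly when
$$\frac{e^{u_w}-1}{e^{su_w}-1}\ \ge\ \frac{1-e^{c-\Lambda}}{1-e^{c-s\Lambda}}.$$
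The left side is nondecreasing in $u_w$, and the right side is nondecreasing in $c$. Hence these $w$ form a possibly empty initial segment $[k]$. Use this $k$, and define $P$ by
$$\frac{P_w}{P_{w-1}}=\frac{M-w}{w\,\ell^{(w)}}\exp\big(V-u_{w+1}-\ell^{(w)}(\Lambda+u_w)\big).\tag{5}$$

A server sees a given $w$-set $U$ with probability $P_{w-1}/(N\ell^{(w)}\binom{M-1}{w-1})$ if $\theta\in U$, and $P_w/(N\binom{M-1}{w})$ otherwise. The indices it sees are uniform. By (5), the posterior of $\theta$ is proportional to $e^{\phi_\theta}$, and by the choice of $k$ it equals $e^{\phi_\theta}/M$. So Lemma 1 holds with equality.

The convex hull of the pairs $(1/R-1,N\rho)$ of this family is compact, and $\Lambda x+y$ has minimum $V(\Lambda)$ on it for each $\Lambda>0$. By separation, it contains a point that is coordinatewise at most $(1/R-1,N\hat\rho(R))$. Time-sharing achieves such a point, because mutual information is convex in the channel. ∎

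With only the first term kept, (2) is a form of the optimality recursion found in [6] for the TSC scheme.

## V. Proof of Theorem 3: Two Servers with Bounded Answers

Consider any scheme, and measure entropies of files and answers in units of one file. The *profile* of a query with answer $A$ is $f(T)=I(A;W_T)$, for $T\subseteq[M]$. Call a set function *admissible* if it is nondecreasing, supermodular and zero at $\emptyset$. Profiles are admissible because the files are independent. They satisfy $|f|=\ell$ and $\Delta_if\le1$. Put
$$a_i=f(\{i\}),\qquad b_i=f([M]\setminus\{i\}).$$
Within a tuple $\theta$ is fixed, and we write $a_l,b_l$ for the values of $a_\theta,b_\theta$ at server $l$. The same convention applies to other quantities.

The next lemma is the basic step of the converse in [1], applied to a single tuple.

**Lemma 2.** *In every tuple, for every server $l$ and every $T\not\ni\theta$,*
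$$\Delta_\theta f_l(T)\ \ge\ \ell_l-E+\sum_{l'\ne l}f_{l'}(T).\tag{6}$$
*In particular, $a_l\ge\ell_l-E$ and $\sum_lb_l\le E$.*

*Proof.* Correctness gives $1\le I(W_\theta;A_l\mid W_T)+\sum_{l'\ne l}H(A_{l'}\mid W_T)$, which is (6). For the last claims take $T=\emptyset$ and $T=[M]\setminus\{\theta\}$. ∎

A *packing* of $f$ is a nonnegative weighting $m$ of the nonempty subsets of $[M]$ with $F_m\le f$.

Now let $N=2$, so that $\Lambda=\kappa+V$, and suppose all sizes are at most $1$. For each query choose a packing maximizing $\sum_Uu_{|U|}m(U)$, and set
$$\phi=\sum_Um(U)\,[u_{|U|},\ \kappa+u_{|U|+1}]_U.$$
This is feasible, because the total weight is at most $1$.

In a tuple, keep the weights of $m_1$ on sets avoiding $\theta$. Replace its other weights by $1-\ell_2$ on $\{\theta\}$ and $m_2(U)$ on $U+\theta$. By (6), the result is a packing of $f_1$. Maximality gives
$$\sum_{U\ni\theta}u_{|U|}m_1(U)\ \ge\ V(1-\ell_2)+\sum_{U\not\ni\theta}u_{|U|+1}m_2(U).$$
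Adding the symmetric inequality yields
$$\phi_\theta(q_1)+\phi_\theta(q_2)\ge V(1-E)-\kappa(b_1+b_2)\ge V-\Lambda E.$$
Lemma 1 and Theorem 1 complete the proof. ∎

## VI. Proof of Theorem 2: Optimality among All Schemes

In general $\ell_l-E$ can be negative in (6), and a small deficit can destroy many sets of small weight at once. We therefore price small weights by a linear functional, which is stable under such deficits.

In this section $N$ is fixed and $M$ is large. All $O(\cdot)$ and $o(\cdot)$ terms refer to $M\to\infty$ and are uniform in everything except $N$.

### A. The range of $\Lambda$

Let $w_0=\lceil M/\ln^2M\rceil$. The value $u_{w_0}$ tends to $0$ as $\Lambda\to0$, and to $\mu_{w_0}>1$ as $\Lambda\to\infty$. Let $\Lambda_0$ be the largest $\Lambda$ with $u_{w_0}=1$.

**Observation 1.** *For $\Lambda\ge\Lambda_0$:*

*a) $u_w\ge1$ for $w\le w_0$, $u_2=\mu_2-o(1)$, and $V=\ln M-o(1)$.*

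*b) $\kappa\ge2^{w_0-1}N^{1-M}$.*

*c) At $\Lambda=\Lambda_0$ we have $\kappa\le2^{-w_0}$, and the scheme (5) has overhead $E_0\ge s-N^{-M/2}$.*

*Proof.* Both terms in (2) are at least $G_w(\kappa+u_{w+1})$. Starting from $u_4\ge1$, three applications of Lemma 6(a) give a).

Let $Z_w=n^w\binom{M-1}{w}$. Lemma 6(a) gives $Z_{w-1}u_w\le Z_w(\kappa+u_{w+1})$. Summing over $w\ge w_0$ gives $Z_{w_0-1}\le\kappa N^{M-1}$, and hence b).

At $\Lambda_0$, for $w\in[w_0:2w_0]$, the inequality $G_w(\kappa+u_{w+1})\le u_w\le1$ forces $\kappa+u_{w+1}\le o(1)u_w$. So $\kappa\le2^{-w_0}$, $\Lambda_0=O(\ln M)$, and $u_w=o(1)$ for all $w>w_0$. If $N\ge3$, the second term in (2) exceeds $1$ at $w_0$, so $k<w_0$.

The ratio (5) is therefore $Z_w/Z_{w-1}$ times $e^{-O(\ln M)}$ for $w\le w_0$, and times $e^{-o(1)}$ for $w>w_0$. Thus $P_0\le N^{1-M}e^{o(M)}$. Finally, $E_0\ge s(1-P_0)$. ∎

For the rates in Theorem 2 we have $1/R-1\le E_0$. For $\Lambda<\Lambda_0$, Section IV applied to the scheme in c) gives $V(\Lambda)\le V(\Lambda_0)-(\Lambda_0-\Lambda)E_0$. So the supremum in (3) may be restricted to $\Lambda\ge\Lambda_0$.

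Fix such a $\Lambda$ and any scheme. It remains to construct feasible prices that satisfy (4).

### B. The linear price

Let $\sigma=M^{-1/2}$ and $r=(1+\sigma)/N$. Given $\theta$, let $\mathbf T$ be a random subset of $[M]\setminus\{\theta\}$. Its size is $j\in[0:M-2]$ with probability $\omega_j\propto r^j$, and it is uniform given its size. Then $\mathbb E|\mathbf T|=O(1)$ and $\mathsf P(\mathbf T\ne\emptyset)\le r$. For admissible $d$, define
$$\lambda_\theta(d)=V\,\mathbb E\big[d(\mathbf T+\theta)-Nd(\mathbf T)\big]-n\kappa\,d([M]\setminus\{\theta\}).$$
Let $\beta_w$ be $V$ times the probability that $\mathbf T$ contains a given $(w-1)$-subset of $[M]\setminus\{\theta\}$, with $\beta_{M+1}=0$. Then $\beta_1=V$, $\beta_M=0$, and for $|U|=w$,
$$\lambda(\mathbf 1_U)=[\beta_w,\ n(\kappa+\beta_{w+1})]_U.$$

**Lemma 3.** *Let $V'=V(M+\sigma)/(M-1)$. For every distribution $p$:*

*a) If $d$ is admissible and vanishes on singletons, then $\langle p,\lambda(d)\rangle\le|d|\,D(p)/V$.*

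*b) $\langle p,\lambda(\mathbf 1_{\{i\}})\rangle\le\min\{Vp_i,\ V'(p_i-(1+\sigma/2)/M)\}$.*

*c) $\beta_w\le\min(u_w,2)$ for $w\ge2$.*

*Proof.* Put $\kappa_0=2V\omega_{M-2}\le2VN^{2-M}e^{\sqrt M}$. By Observation 1(b), $\kappa_0\le n\kappa$. So $\lambda(d)\le X-Y$, where
$$X_\theta=V\,\mathbb E\,d(\mathbf T+\theta),\qquad Y_\theta=NV\,\mathbb E\,d(\mathbf T)+\kappa_0\,d([M]\setminus\{\theta\}).$$
Comparing sets of each size, and using $N\omega_{j+1}=(1+\sigma)\omega_j$ for $j\le M-3$, gives
$$(1+\sigma)\sum_\theta X_\theta\le\sum_\theta Y_\theta.\tag{7}$$

a) Assume $|d|>0$. The function $T\mapsto d(T+\theta)$ is admissible. By Lemma 6(c), the entries of $x=VX/|d|$ and $y=VY/|d|$ lie in $[0,\epsilon]$ with $\epsilon=O(V^2/M)=o(\sigma)$. Entrywise, $e^{x-y}\le1+(1+\epsilon)x-(1-\epsilon)y$. By (7), $x-y$ is feasible.

b) Here $X-Y=[V,y]_{\{i\}}$, and (7) gives $y\ge(1+\sigma)V/(M-1)$.

c) Lemma 6(c) gives $\beta_w\le\beta_2=O(V/M)$, and clearly $\beta_w=O(Vr^w)$. By a), $\lambda(s\mathbf 1_U)$ is feasible for $|U|\ge2$, so $\beta_w\le nG_w(\kappa+\beta_{w+1})$. If $N\ge3$ and $w<M$, the second term in (2) is at least $G_w(1)\ge(M-w)/(2M)\ge\beta_w$. If $N=2$, the two terms coincide. Backward induction gives $\beta_w\le u_w$. ∎

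Fix $p$ and write $D=D(p)$. For a nonempty set $U$, let $\tilde p$ be obtained by averaging $p$ within $U$ and within its complement. Put $D_U=D(\tilde p)$. With $h(x,y)=x\ln(x/y)-x+y$, we have
$$D-D_U=\sum_ih(p_i,\tilde p_i),\qquad D_U\ge h(p(U),|U|/M),\qquad p(U)\mu_{|U|}\le D_U+\ln2.\tag{8}$$

Call $i$ *light* if $p_i\le M^{-0.1}$. Call $U$ *active* if $U=[M]$, or if $p(U)>|U|/M$ and at least one of $|U|\ge w_0$ and $p(U)\ge1/(2V)$ holds.

**Lemma 4.** *Let $d$ be admissible, with $|d|\le2$ and $d_i:=d(\{i\})\le1/4$ for all $i$. Let $U$ be active, and put $S_U=|d|-\sum_{i\notin U}d_i$. Then*
$$\langle p,\lambda(d)\rangle-\tfrac12\sum_{i\text{ light}}d_i^2\ \le\ D-D_U+o(1)S_UD_U+H_U,$$
*where $H_U=V'\sum_{i\in U}d_ip_i$ if $V'p(U)\le1.8D_U$, and $H_U=0$ otherwise.*

*Proof.* Write $d=d^\circ+\sum_id_i\mathbf 1_{\{i\}}$. Then $d^\circ$ is admissible, vanishes on singletons, and has $|d^\circ|\le S_U$. By Lemma 3(a), it contributes at most $o(1)(S_UD_U+D-D_U)$. We bound each singleton using Lemmas 3(b) and 6(b). Write $h_i=h(p_i,\tilde p_i)$.

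**Case 1: $i$ is light, $i\in U$ and $|U|<w_0$.** By (8), $D_U\ge p(U)\ge1/(2V)$. The contribution is at most $Vd_iM^{-0.1}=o(1)d_iD_U$.

**Case 2: any other light $i$.** Split $p_i-(1+\sigma/2)/M$ at $\tilde p_i$. The first part satisfies
$$V'd_i(p_i-\tilde p_i)_+-\tfrac12d_i^2\le\tfrac12V'^2(p_i-\tilde p_i)_+^2\le V'^2p_ih_i\le0.9h_i.$$
The second part is positive only if $\tilde p_i>(1+\sigma/2)/M$. Then $i\in U$ and $|U|\ge w_0$, so $D_U\ge(w_0\sigma/6)(\tilde p_i-1/M)$. This part therefore contributes $o(1)d_iD_U$.

**Case 3: $i$ is not light.** If $\tilde p_i\le M^{-0.4}$, then $h_i\ge p_i(0.3\ln M-1)$, and the contribution is at most $Vp_i/4\le0.9h_i$. Otherwise $i\in U$ and $D_U\ge p(U)(0.6\ln M-1)$. Then $V'p(U)\le1.8D_U$, and the contribution is included in $H_U$.

Summing over $i$ and using (8) proves the lemma. ∎

### C. Decompositions and the exchange step

The parameters depend on $N$ as follows.

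- For $N=2$, let $\gamma=1$ and $\alpha_w=c_w=u_w$.
- For $N\ge3$, let $\gamma=s^2/10$, $c_w=\min(u_w,2)$, $\alpha_1=4V/3$, and $\alpha_w=u_w$ for $w\ge2$.

Let $\psi(x)=x\min(x/\gamma,1)$. This function is increasing and superadditive, and $\psi(x)-\psi((x-t)_+)\le2xt/\gamma$. On $[0,1]$ it satisfies $x^2\le\psi(x)\le x$ and $x-\psi(x)\le\gamma/4$.

A *decomposition* of a profile $f$ is a pair $(m,d)$ with $g:=F_m+d\le f$. Here $m$ gives weights in $[0,1]$ to nonempty sets, and $d$ is admissible and vanishes on singletons. If $N\ge3$, we also require $m(\{i\})=a_i$ for all $i$. Decompositions form a nonempty compact set. For each query, fix one that maximizes
$$\Phi=V\sum_{1\le|T|<M}\frac{\omega_{|T|-1}}{\binom{M-1}{|T|-1}}\,g(T)+\sum_U(\alpha_{|U|}-\beta_{|U|})\,\psi(m(U)).$$
For this decomposition, define
$$B_\theta=V\,\mathbb E\,\Delta_\theta g(\mathbf T)+\sum_{U\ni\theta}(\alpha_{|U|}-\beta_{|U|})\,\psi(m(U)),$$
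$$C_\theta(t)=V\,\mathbb E\,(g(\mathbf T)-t)_++\sum_{U\not\ni\theta}(c_{|U|+1}-\beta_{|U|+1})\,\psi((m(U)-t)_+).$$
All the coefficients are nonnegative by Lemma 3(c).

**Lemma 5.** *Let $g'=F_\nu+d_0$ on the subsets of $[M]\setminus\{\theta\}$, where $\nu\ge0$ weights nonempty sets and $d_0$ is admissible. Let $a,t\ge0$ satisfy $a+(g'-t)_+\le\Delta_\theta f$, with $a=a_\theta$ if $N\ge3$. Then*
$$B_\theta\ge Va+(\alpha_1-V)\psi(a)+V\,\mathbb E(g'(\mathbf T)-t)_++\sum_U(\alpha_{|U|+1}-\beta_{|U|+1})\,\psi((\nu(U)-t)_+).$$
*If $N=2$, the right side is at most $V$.*

*Proof.* Put $\nu'=(\nu-t)_+$ and $d'=(F_{\min(\nu,t)}+d_0-t)_+$. By Lemma 6(c), $d'$ is admissible. Moreover $F_{\nu'}+d'=(g'-t)_+$, because $F_{\nu'}(T)>0$ implies $F_{\min(\nu,t)}(T)\ge t$.

Keep $(m,d)$ on sets avoiding $\theta$, and redefine
$$m(\{\theta\})=a,\qquad m(U+\theta)=\nu'(U),\qquad d(T+\theta)=d(T)+d'(T).$$
By the hypothesis and $\Delta_\theta f\le1$, this is a decomposition. Its $B_\theta$ equals the stated right side. Since $\Phi-B_\theta$ depends only on sets avoiding $\theta$, maximality proves the inequality.

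For $N=2$, the right side equals $Va+V\,\mathbb E(d'+F_{\nu'-\psi(\nu')})(\mathbf T)+\sum_Uu_{|U|+1}\psi(\nu'(U))$. This is at most $V(a+|F_{\nu'}+d'|)\le V$. ∎

Let $d^*=d+F_{m-\psi(m)}$. It is admissible, and its singleton values $d_i^*$ are at most $1/4$. For $|U|=w$, let $\pi(U)=[s\alpha_w,\ \kappa+c_{w+1}]_U$. Linearity of $\lambda$ and $g\le f$ give
$$B-nC(0)-n\kappa b\ \le\ \lambda(d^*)+\sum_Un\psi(m(U))\,\pi(U).\tag{9}$$
Write $\Psi=\sum_Un\psi(m(U))$.

Each $\pi(U)$ is feasible. This follows from (2) unless $N\ge3$ and $u_{w+1}>2$. In that case it follows from $s\alpha_w\le\frac23\mu_w\le G_w(2)$.

**Observation 2.** *The gain $\Gamma(U)=\langle p,\pi(U)\rangle$ is at most $D_U$. It is at most $0$ if $U$ is not active. It is at most $-1/2$ if $U$ is a light singleton.*

Indeed, $\Gamma(U)=\langle\tilde p,\pi(U)\rangle\le D_U$ by feasibility. Feasibility also gives $\Gamma(U)\le0$ when $p(U)\le|U|/M$. For $|U|<w_0$, Observation 1(a) gives $\Gamma(U)\le Vp(U)-(1-p(U))$, which implies the rest.

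Since $n\psi(m(\{i\}))\ge(d_i^*)^2$, the light singletons in (9) supply the quadratic term needed to apply Lemma 4 to $d^*$.

### D. Two servers

For a query of size $\ell$, put $\tau=(\ell-1)_+$ and
$$\phi_\theta=\min(B_\theta,V)-C_\theta(\tau)-V\tau-\kappa b_\theta.$$

**Step (i): inequality (4).** By (6), $\Delta_\theta f_1\ge(1-\ell_2)_++(g_2-\tau_2)_+$. Lemma 5 gives $\min(B_1,V)\ge V(1-\ell_2)_++C_2(\tau_2)$. Adding the symmetric inequality shows that the two prices sum to at least $V(1-E)-\kappa E=V-\Lambda E$.

**Step (ii): feasibility.** We show that $\langle p,\phi\rangle\le D$. If $\tau\ge1$ then $\phi\le0$, so assume $\tau<1$.

**Case 1: $\tau\ge V^{-1/3}$.** Lemma 6(c) gives $B_\theta\le\sum_{U\ni\theta}m(U)\mu_{|U|}+o(1)$. By (8), $\langle p,B\rangle\le(1+\tau)D+2$. Since $\min(B_\theta,V)\le(B_\theta+\tau V)/(1+\tau)$,
$$\langle p,\phi\rangle\le D+2-V\tau^2/2\le D.$$

In the other cases $\tau<V^{-1/3}$. Here $\psi(x)=x^2$, and truncation by $\tau$ removes at most $2\tau(1+\tau)\le3\tau$ from $\sum_Um(U)^2$. The removed weight on $U$ gains at most $u_{|U|}p(U)$ per unit.

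Replace $\Gamma(U)$ by $\max\{\Gamma(U),\,u_{|U|}p(U)-1\}$. Observation 2 remains true, by (8) and $u_w\le\min(V,\mu_w)$. From (9),
$$\langle p,\phi\rangle\le\langle p,\lambda(d^*)\rangle+\sum_Um(U)^2\,\Gamma(U)+3\tau+\zeta-V\tau,\tag{10}$$
where $\zeta=\max_\theta V\,\mathbb E\min(g(\mathbf T),\tau)$. For any nonempty $U_0$,
$$\zeta\le0.6V\tau\qquad\text{and}\qquad\zeta\le O(V/M)\,\big(\tau+|g|-m(U_0)\big).\tag{11}$$
The second bound follows from Lemma 6(c) and $\min(g,\tau)\le\tau\mathbf 1_{U_0}+(g-m(U_0)\mathbf 1_{U_0})$.

**Case 2: $p_i\ge0.9$ for some $i$.** Then $D\ge0.8V$. Every $U\ne\{i\}$ has $\Gamma(U)\le D-0.08$. Indeed, either $U=[M]\setminus\{i\}$, which is not active, or $\tilde p_i\le1/2$ and (8) applies.

Put $a=m(\{i\})$, $y=1+\tau-a$ and $\Psi'=\Psi-a^2\le\min(y,y^2)$. The singleton $i$ has mass $a(1-a)$ in $d^*$, and gains at most $D+\ln2$ per unit. The rest of $d^*$ has mass at most $y-\Psi'$, and gains at most $D/2$ per unit by Lemma 3. Use (10), (11) with $U_0=\{i\}$, and the bounds $D\le V+o(1)$ and $\tau\le y$. They give
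$$\langle p,\phi\rangle-D\le a(1-a)\ln2+3\tau+o(1)y-0.08\Psi'-(y-\Psi')D/2.$$
If $y\le0.99$, the positive terms total at most $4y$ and the negative terms at least $yD/200$. If $y>0.99$, the positive terms total at most $0.01+o(1)$ and the negative terms at least $0.08y$.

**Case 3: all $p_i<0.9$.** Put $x=1-\Psi$ and $\tau'=\tau+\tau^2$. The weights $m(U)$ lie in $[0,1]$ and sum to at most $1+\tau$. Hence $x\ge-\tau^2$ and $|d^*|\le x+\tau$.

With $a=m(\{i\})$, the bound $\Psi\le a^2+(1+\tau-a)^2$ gives $d_i^*\le x/2+\tau'$. It follows that
$$\sum_i(d_i^*-x_+/2)_+\le\tau'.\tag{12}$$
(If two or more terms are positive, use $|d^*|\le x+\tau$.) Choose an active $U$ maximizing $D_U$. By (10) and Lemma 4,
$$\langle p,\phi\rangle-D\le-xD_U+o(1)(x+\tau)D_U+H_U+3\tau+\zeta-V\tau.$$

If $x\ge100\tau$, then $H_U\le1.8(x/2+\tau')D_U\le0.92xD_U$ and $\zeta\le0.6V\tau$. So the right side is at most $0$.

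If $x<100\tau$, the largest weight is at least $\Psi/(1+\tau)\ge1-101\tau$, so $\zeta=o(1)\tau$ by (11). By (12), $H_U\le0.9x_+D_U+0.9V'\tau'$. The right side is then at most $(0.9+o(1))V\tau-V\tau\le0$.

This proves Theorem 2 for $N=2$.

### E. Three or more servers

Call a query *regular* if $|\ell-s|\le s^2/50$, and *irregular* otherwise.

**Step (i): prices of regular queries.** Put $\tau_\theta=(n(\ell-d_\theta^*)-1)_+$ and
$$\phi_\theta=B_\theta-nC_\theta(0)-n\kappa b_\theta-16n\tau_\theta b_\theta.$$
To check feasibility, let $S_U$ refer to $d^*$, and put $\tau_U=(\Psi+nS_U-1)_+$. Since $\Psi+n|d^*|=n|g|\le n\ell$, we have $\tau_U\le0.01$, and $\tau_U\le\tau_\theta$ for $\theta\notin U$. The last term of $\phi$ therefore lowers each gain $\Gamma(U)$ in (9) by at least $16\tau_U(1-p(U))$.

By Lemma 6(a), $[\frac89\mu_{|U|},\ln9]_U$ is feasible. Hence
$$\Gamma(U)\le\tfrac23\mu_{|U|}\,p(U)\le\tfrac34D_U+2(1-p(U)).$$
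Combine this bound with $\Gamma(U)\le D_U$, using weights $8\tau_U$ and $1-8\tau_U$. The lowered gain is then at most $(1-2\tau_U)D_U$. Choose an active $U$ maximizing this quantity. Since $H_U\le1.8S_UD_U$ and $n\ge2$, Lemma 4 gives
$$\langle p,\phi\rangle-D\le\big[\Psi(1-2\tau_U)+0.95\,nS_U-1\big]D_U.$$
Now $\Psi+nS_U\le1+\tau_U$. So the bracket is at most $\tau_U(1-2\Psi)\le0$ if $\Psi\ge1/2$, and at most $0.95\tau_U-0.025<0$ otherwise.

**Step (ii): prices of irregular queries.** Fix the constants $J=10N^2$, $\delta=10^{-3}N^{-4}$ and $K=\ln(1/\delta)$. Put
$$\bar u_w=G_w(K),\qquad\hat u_w=G_w(\Lambda-V+u_{w+1}).$$
Since $\Lambda-V=n\kappa+(n-1)V\ge K$, Lemma 6(a) gives
$$\max\{(1-\delta)\mu_w,\ \mu_w-2\delta\}\le\bar u_w\le\hat u_w\le\mu_w,\qquad u_w\le\hat u_w.$$
For a query of size $\ell$, put $\hat\ell=\min(1,\max(s,\ell))$. For $x\in[0,1]$, put
$$\chi(x)=\big(1-J(\max(\ell,1)-x)\big)_+\le x,\qquad\eta_w(x)=\bar u_w\,x/\hat\ell+(\hat u_w-\bar u_w)\chi(x).$$
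Among packings of total weight at most $1$, choose $m$ to maximize $\sum_U\eta_{|U|}(m(U))$. Writing $w=|U|$ and $\chi_U=\chi(m(U))$, set
$$\phi=\sum_U\Big(\chi_U\,[\hat u_w,\ \Lambda-V+u_{w+1}]_U+\big(m(U)/\hat\ell-\chi_U\big)[\bar u_w,K]_U\Big).$$
This combines feasible vectors with nonnegative coefficients of sum at most $1$, so it is feasible.

**Step (iii): lower bounds on prices.** Fix a tuple and put $v_l=\phi_\theta(q_l)+n\kappa b_l$. Since $\Lambda=n(\kappa+V)$ and $\sum_lb_l\le E$, inequality (4) follows from
$$\Omega:=nVE+\sum_lv_l-V\ \ge\ 0.\tag{13}$$

For a regular query, $C_l(0)=O(b_l)$ by Lemma 6(c). Let $T\not\ni\theta$ and $x\le\Delta_\theta f_l(T)$. Apply Lemma 5 with $t=0$ and weight $(x-a_l)_+$ on $T$; this weight is zero if $T=\emptyset$. We obtain
$$v_l\ge Va_l+\tfrac V3\psi(a_l)+u_{|T|+1}\,\psi((x-a_l)_+)-O(b_l).\tag{14}$$

An irregular query has at most one set with $\chi_U>0$. Call the query a *decoy* if it has such a set and that set avoids $\theta$. For a decoy, put $\varepsilon_l=\max(\ell_l,1)-m(U)<1/J$. Using $\chi_U=1-J\varepsilon_l\le b_l$, we get
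$$v_l\ge-(n-1)V-u_{|U|+1}+JV\varepsilon_l/2.\tag{15}$$

Every other irregular query satisfies
$$v_l\ge\eta_{|T|+1}(x)-O(b_l)\qquad\text{for }T\not\ni\theta,\quad0\le x\le\min\{\Delta_\theta f_l(T),(1-b_l)_+\}.\tag{16}$$
To see this, replace all weights on sets containing $\theta$ by the weight $x$ on $T+\theta$, and use maximality. We will also use
$$\eta_w(x)\ge u_w\,x/\hat\ell-(\hat u_w-\bar u_w)(1-\chi(x))\qquad\text{for }x\le\hat\ell.\tag{17}$$

**Step (iv): proof of (13).** Call a query *long* if $\ell>1-2\delta$. Put
$$t_l=E-\ell_l+a_l\ge0,\qquad\bar a=\sum_la_l,\qquad t=\sum_lt_l=nE-1+\bar a.$$

**Case 1: all queries are regular.** Then $E\le1$. Let $g'=\sum_{l'\ne l}g_{l'}$, restricted to sets avoiding $\theta$. By (6), $\Delta_\theta f_l\ge a_l+(g'-t_l)_+$. Lemma 5, the properties of $\psi$, and $c_w\le\min(\alpha_w,2)$ give
$$B_l\ge Va_l+\tfrac V3\psi(a_l)+\sum_{l'\ne l}C_{l'}(0)-(rV+4/\gamma)\,t_l.$$
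On summing over $l$, the terms $C_l(0)$ cancel in $\Omega$. Also $\tau_l\le t+n\psi(a_l)$. Thus
$$\Omega\ge0.4Vt+\tfrac V3\sum_l\psi(a_l)-O\Big(t+\sum_l\psi(a_l)\Big)\ge0.$$

**Case 2: some query is irregular, but none is long or a decoy.** Use (14) and (16) with $T=\emptyset$ and $x=a_l$, noting that $a_l+b_l\le\ell_l\le1$. Every query has $v_l\ge Va_l+\delta Va_l^2-O(b_l)$. Hence
$$\Omega\ge V\Big(t+\delta\sum_la_l^2\Big)-O(1+t).$$
An irregular query gives
$$s^2/50<|\ell_l-s|=|s(t-\bar a)+a_l-t_l|\le2(t+\bar a).$$
So $t+\delta\sum_la_l^2$ is at least a positive constant times $1+t$, and $\Omega\ge0$.

**Case 3: there is no decoy, and some query, say $q_1$, is long.** Put $y=(1-\ell_1)_+$. Apply (16) and (17) with $T=\emptyset$ and $x=(\hat\ell_1-E)_+$. We have $\hat u_1-\bar u_1\le2\delta$ and $1-\chi(x)\le J(2E+y)$. Therefore
$$v_1\ge V(1-1.5E)-O(E+y).$$
All other $v_l$ are at least $-O(E)$. If $y\le2nE$, this already gives $\Omega\ge0$.

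Otherwise the other queries have total size $y+E<4\delta$. They are irregular, and (16) gives $v_l\ge Va_l-O(E)$. By Lemma 2, their $a_l$ sum to at least $y+E-nE\ge y/2$. So $\Omega\ge V(E+y)/2-O(E+y)\ge0$.

**Case 4: there are $j\ge1$ decoys.** Let their sets be $U_1,\dots,U_j$, let $U$ be their union, and let $w=|U|+1$. Let $\varepsilon\le1/(10N)$ be the sum of their $\varepsilon_l$. Let $z$ be $E$ minus the sum of the weights of these $j$ sets. Call the other queries *partners*. By Lemma 2, the partners satisfy
$$\sum b_l\le z,\qquad1+z-\varepsilon\le\sum\ell_l\le1+z,\qquad\Delta_\theta f_l(U)\ge\ell_l-z.$$
Since $E\ge j+z-\varepsilon$, (15) gives
$$\Omega\ge nVz+3V\varepsilon+\sum_{i=1}^j\big(V-u_{|U_i|+1}\big)-V+\sum_{\text{partners}}v_l.\tag{18}$$

**Case 4(a): $j\ge2$.** We have $\prod_i(|U_i|+1)\ge\frac43w$ and $V-u_{|U_i|+1}\ge\ln(|U_i|+1)-o(1)$. So the sum over $i$ in (18) is at least $\ln w+1/4$.

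There are at most $n-1$ partners, so one has size at least $(1-\varepsilon)/(n-1)\ge1/(n-\frac12)$. This partner is irregular. By (16) with $T=U$ and $x=(\hat\ell_l-z)_+$, it has
$$v_l\ge\mu_w-2\delta-(n-\tfrac12)Vz-O(z).$$
The other partners have $v_l\ge-O(z)$. Since $\ln w+\mu_w=\ln M\ge V$, we get $\Omega\ge0$.

**Case 4(b): $j=1$.** For the $n$ partners, choose $0\le x_l\le(\ell_l-z)_+$ with $\sum x_l=(1-(n-1)z-\varepsilon)_+$. Then $x_l\le(1-b_l)_+$. Up to an error $O(z)$, the following bounds hold.

- An irregular partner that is not long has $v_l\ge u_wx_l$, by (16).
- A long partner has $v_l\ge u_wx_l-\delta\mu_w(1-\chi(x_l))$, by (16) and (17).
- A regular partner has $v_l\ge u_wx_l-sVz/10$.

For the last bound, use (14) with $x=\ell_l-z$. There is no shortfall from $u_wx_l$ if $x-a_l\ge\gamma$. Otherwise the shortfall is at most $V\gamma/4$, and $a_l+z\ge s/2$. If $a_l\ge s/4$, the term $\frac V3\psi(a_l)$ covers it. If $z\ge s/4$, it is at most $sVz/10$.

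Since $\sum u_wx_l\ge u_w-(n-1)Vz-V\varepsilon$, (18) becomes
$$\Omega\ge0.8Vz+2V\varepsilon-\delta\mu_w\sum_{\text{long partners}}(1-\chi(x_l)).\tag{19}$$
This is nonnegative if $z\ge s/4$, or if no partner is long.

Otherwise, let $q_1$ be a long partner. The other partners have total size less than $s/2$, so they are irregular with $\hat\ell=s$. By (16), each contributes a further $\mu_wx_l/2$ to (19). On the other hand,
$$1-\chi(x_1)\le J(1+z-x_1)\le J\Big(\sum_{l\ne1}x_l+nz+\varepsilon\Big).$$
As $\delta Jn\le0.01$, we again have $\Omega\ge0$.

This proves (13) in all cases. Lemma 1 and Theorem 1 complete the proof of Theorem 2. ∎

### F. Proof of Corollary 1

For $\Lambda\ge\Lambda_0$, the second term in (2) is a minimizer at $w=1$, because the first term exceeds $\ln M$ when $N\ge3$. By Observation 1(a),
$$V=G_1\big(n\kappa+(n-1)V+u_2\big)=\ln M-(2+o(1))M^{-n}e^{-n\kappa}.$$
Also $V-\Lambda(1/R-1)=\xi V-(1-\xi)\kappa$, where $\xi\in(0,1)$ is fixed. Since $e^{-n\kappa}\ge1-n\kappa$, this is at most $\xi(\ln M-(2+o(1))M^{-n})$. At $\Lambda_0$ it has this form, by Observation 1(c). Theorem 2 now gives the first claim, and (1) gives the second. ∎

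## VII. Conclusion

For a fixed number of replicated, non-colluding servers and sufficiently many files, we found the exact rate-privacy trade-off under $\mathsf{MIL}$, outside an exponentially narrow window of rates. For two servers, the family of Section IV is the reweighted TSC scheme of [3], [6], which is therefore optimal in this range. For more servers, the optimum is attained by combining full and short sums. At fixed rates in $(1-1/N,1)$, the class-wise optimum of [9] misses the true one by $\Theta(M^{1-N})$.

We have not proved the unrestricted converse for small $M$ or inside the remaining window, and it is natural to ask whether (3) is exact there too. Our proofs also do not cover the MDS-coded and colluding settings of [8], [9].

## Appendix: Useful Lemmas

**Lemma 6.**

*a) $G_w(y)$ is nondecreasing in $y$ and nonincreasing in $w$. For $y>0$,*
$$\max\{(1-e^{-y})\mu_w,\ \mu_w+\ln(1-e^{-y})\}\le G_w(y)\le\min\{\mu_w,\ y(M-w)/w\}.$$

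*b) For $x,y>0$, $h(x,y)\ge(x-y)_+^2/(2x)$ and $h(x,y)\ge x(\ln(x/y)-1)$.*

*c) Let $d$ be admissible on a ground set of $M_1$ elements. The mean of $d$ over $j$-subsets is at most $j|d|/M_1$. For $t\ge0$, the function $(d-t)_+$ is admissible.*

*Proof.* a) With $x=1-e^{-y}$, we have $G_w(y)=\ln(1+x(M/w-1))$. The first lower bound is concavity in $x$. The other claims are immediate.

b) As a function of $x$, $h$ is convex with second derivative $1/x$, and has its minimum $0$ at $y$. Taylor's theorem gives the first bound. Dropping the term $+y$ gives the second.

c) By supermodularity, the means form a convex sequence in $j$ running from $0$ to $|d|$. This gives the first claim. For the second, $d(S)$ and $d(T)$ lie between $d(S\cap T)$ and $d(S\cup T)$, and their sum is at most the sum of these two values. That inequality is preserved by any convex nondecreasing function. ∎
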